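# Making Order-Type Algorithms Tolerant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ points in general position in $\mathbb R^d$ that are accessible only through orientation tests. Each test is wrong independently with probability at most $p$, and a wrong test stays wrong when it is repeated. We show that if $p$ is polynomially small in $d$, a single layer of error correction serves every algorithm that is correct on all abstract order types (uniform chirotopes). The layer answers according to the chirotope $\hat\chi$ nearest to the faulty answers. For an absolute constant $C$ and any $\varepsilon\in(0,1]$, we

- prove that for $p\le(d+1)^{-C}$ each spanned hyperplane and each Radon partition is exactly right in $\hat\chi$ with probability $1-O(dp)$, independently of $n$,
- answer $T$ adaptive tests according to $\hat\chi$, with probability $1-\delta$, in time $d^{O(1)}(Tn/\delta)^{\varepsilon}\,n$ per test, provided that $p\le(d+1)^{-C/\varepsilon}$,
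- show that every method that outputs a chirotope has failure probability $\Omega(\min\{dp,1\})$ on some input, and that outputting an actual point set precludes any such guarantee.

For small $p$ this gives tolerant algorithms for arrangements, convex hulls, Delaunay triangulations and linear programming.

## 1 Introduction

The *order type* of a point set in $\mathbb R^d$ records the orientation of every $d+1$ points. It determines the convex hull and the dual arrangement. After standard transformations, it also determines Delaunay triangulations and the optima of linear programs. Many classical algorithms therefore need no primitive other than the orientation test.

Klein, Penninger, Sohler and Woodruff [11] asked what can be computed when a primitive errs *persistently*. In their model, due to Braverman and Mossel [2], all answers are fixed in advance and each is wrong independently with probability at most $p$. A *tolerant* algorithm should succeed with probability $1-f(p)$, where $f$ does not depend on $n$ and vanishes with $p$. They designed such an algorithm for linear programming in the plane, and left open how more modern algorithms could be adapted.

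The approach of [11] is to restructure an algorithm so that it never relies on the same test twice. We ask whether the algorithm can be left alone and the primitive repaired instead. Exact repair is impossible, since reversing one nearly flat simplex may give the order type of another point set. Merely lowering the error rate is not enough either, since one contradiction can invalidate an entire computation. We need answers that are consistent everywhere and correct at any given place with good probability.

**Previous work.** Most work on persistent errors concerns dimension one. Braverman and Mossel [2] compute the maximum likelihood permutation in polynomial time and show that it misplaces every key by $O(\log n)$ positions. Klein et al. [11] reach this accuracy in $O(n^2)$ time. Geissmann, Leucci, Liu and Penna [9] reach it in $O(n\log n)$ time for a uniform error rate below $1/4$. Eppstein, Goodrich and Sridhar [6] give optimal algorithms for planar and three-dimensional hulls and for planar Delaunay triangulations, but they require that a repeated test errs independently. We know of no earlier guarantee for these structures under persistent errors.

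Procedures that answer queries according to a nearby valid object are known as *filters*; see Chazelle and Seshadhri [3] and Saks and Seshadhri [13]. Those filters treat convexity and monotonicity and bound the total number of changes. Replacing geometric truth by axiomatic consistency is a familiar idea in robust geometry; see Knuth [12] and Fortune and Milenkovic [7].

**Our results.** Let $\hat\chi$ be the uniform chirotope that contradicts the fewest answers of the oracle. Section 2 decomposes the difference between chirotopes into clusters that can be exchanged independently. In Section 3 a union bound over clusters, in the style of Peierls' argument, shows that $\hat\chi$ is locally exact when $p\le(d+1)^{-C}$. In particular, for any $d$ input points, with probability $1-O(dp)$ it puts *all* other points on the correct side of their hyperplane.

Section 4 contains the main result. Although $\hat\chi$ is defined by a global optimization over $\binom n{d+1}$ signs, its values can be computed locally. For fixed $d$ and $\varepsilon$ and small constant $p$, a test takes $O(n^{1+\varepsilon})$ time, or $O(n^\varepsilon)$ time after $O(n^{d+\varepsilon})$ preprocessing. The theorem also covers unbounded $d$.

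Section 5 shows that the factor $d$ is necessary, and so is the use of abstract order types. Section 6 gives applications. For fixed $d\ge2$ and small constant $p$, we obtain arrangements in $O(n^{d+\varepsilon})$ time, which nearly matches their size, and convex hulls in expected $O(n^{\lfloor d/2\rfloor+1+\varepsilon})$ time. Linear programming algorithms such as Clarkson's [4] become tolerant without modification.

From [2] we take the use of maximum likelihood and the insertion scheme that we adapt in Lemma 4.2. Because of its overhead, our general method is slower than the special-purpose algorithms for sorting [9] and planar linear programming [11]. It does not cover algorithms whose correctness depends on realizability.

## 2 Pencils and Clusters

Let $r=d+1$ and $n\ge r+3$. Constants are absolute unless stated otherwise.

An *entry* is an $r$-subset of $[n]$. A *table* assigns a sign to each entry and is extended antisymmetrically to ordered tuples. We write $\chi$ for the true table and $\eta$ for the oracle's table. An entry is *noisy* if $\eta$ and $\chi$ differ on it. Entries are noisy independently, each with probability at most $p$. Any sign that differs from $\chi$ is called *wrong*.

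The *row* of an $(r-1)$-set consists of the entries containing it, and describes a spanned hyperplane. The *column* of an $(r+1)$-set consists of the entries inside it, and describes a Radon partition.

**Pencils.** An *axis* is an $(r-2)$-set $A$. A *pencil* is an axis together with a set $X\subseteq[n]\setminus A$ of elements. It is *full* if $X=[n]\setminus A$. A pair $\{a,b\}\subseteq X$ stands for the entry $A\cup\{a,b\}$. An antisymmetric signing $\sigma$ of the pairs is *valid* if, for all distinct $a,x,b,y\in X$,

$$\sigma(a,x)\sigma(b,y),\quad-\sigma(a,b)\sigma(x,y),\quad\sigma(a,y)\sigma(x,b)\quad\text{are not all equal.}\tag{1}$$

A table is a uniform chirotope exactly if it is valid on every full pencil [1, Theorem 3.6.2]. We simply say *chirotope*. The determinant signs of vectors in general position form a chirotope, and Sections 2–4 use no other property of $\chi$.

We allow elements to be negated, with $\sigma(-x,y)=-\sigma(x,y)$. Fix $z$ and negate elements so that $\sigma(z,x)=+$ for all $x$. Then (1) excludes directed triangles. Hence a valid signing is given by a *list* $x_1,\dots,x_N$ of signed elements with $\sigma(x_i,x_j)=+$ for $i<j$. Conversely, every list is valid.

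Moving the first element to the end and negating it does not change the signing. So $X$ carries a circular order, whose distance we denote by $\operatorname{dist}$. For the list $a,x,b,y$, the middle term of (1) differs from the other two. This gives the following fact.

> **(F)** Reversing only the pair $\{a,b\}$ violates (1) on $\{a,b,x,y\}$ exactly if $x$ and $y$ lie on different arcs between $a$ and $b$.

A *site* of a pencil is a set $A\cup\{a,b\}$ with $a,b\in X$, where $a=b$ is allowed. A *step* joins two sites $A\cup\{a,b\}$ and $A\cup\{a',b'\}$ of one pencil. Its *length* is $\operatorname{dist}(a,a')+\operatorname{dist}(b,b')$, for the better of the two pairings.

Now consider several valid signings of one pencil. A pair is *dirty* if they do not all agree on it, and an element is dirty if it lies in a dirty pair. A *block* is a maximal run of dirty elements in the circular order, or $X$ if all elements are dirty.

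**Lemma 2.1.**

*(a) The signings have the same blocks, and every dirty pair lies within a block. If some element is not dirty, their lists differ only by permutations within blocks.*

*(b) Choosing one of the signings on each block gives a valid signing.*

*(c) A block with $q$ dirty pairs has at most $2q$ elements. In each of the signings, these pairs can be joined by a path of steps of total length $O(q)$.*

**Proof:** Parts (a) and (b) are trivial if all elements are dirty. Otherwise, start all lists at an element that is not dirty. All lists then use the same signs. An element that is not dirty has the same predecessors in every list. So such elements keep their positions, and only the runs between them are permuted. This proves (a) and (b).

For (c), let the block have $L$ elements; clearly $L\le2q$. Let $\deg(a)$ be the number of dirty pairs containing $a$. Take a dirty pair $\{a,b\}$ with $\deg(a)\ge\deg(b)$, and let its two arcs have $g\le g'$ interior elements.

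Suppose that $g\ge4\deg(a)$. Then at least half of the elements of each arc form a dirty pair with neither $a$ nor $b$. By (F), two such elements on different arcs form a dirty pair. This pair belongs to our block, because one of the arcs does. Thus $gg'\le4q$. Since $L\le g+g'+2\le4g'$, we get $g\le16q/L$. In all cases,

$$\operatorname{dist}(a,b)\le R(a):=4\deg(a)+16q/L+1 .$$

Consider the sites $\{a,x\}$ with $a$ in the block and $\operatorname{dist}(a,x)\le R(a)$. They include all dirty pairs of the block and are connected by steps of length 1. Their number is at most $\sum_a(2R(a)+1)=O(q)$. Traverse a spanning tree and shortcut to the dirty pairs. ∎

**Clusters.** Take a set of pencils with distinct axes. A *state* gives each of them a valid signing. Different pencils may disagree on a common entry.

Given a family of states, link two blocks if they contain dirty pairs that stand for the same entry. The connected components are the *clusters*. We identify a cluster with the set of entries of its dirty pairs, so different clusters are disjoint. By Lemma 2.1(b), replacing one state of the family by another on the entries of a cluster again gives a state. We call this an *exchange*.

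For a state $\sigma$, a *$\sigma$-web of order $m$* is a connected graph on sites whose edges are at most $m$ steps, of total length at most $r^2m$ in $\sigma$.

**Lemma 2.2.** *A given site lies in at most $r^{O(m)}$ $\sigma$-webs of order $m$, and they can be enumerated with $r^{O(m)}$ list operations. A cluster of size $k$ is the set of sites of a $\sigma$-web of order $c_1k$, for every $\sigma$ in the family, where $c_1\ge1$ is a constant.*

**Proof:** A web is traversed by a walk of $2m$ steps and length at most $2r^2m$. A step is specified by one of at most $r^2$ axes and two integer displacements. There are at most $2^{4m}\binom{2r^2m+4m}{4m}=r^{O(m)}$ choices for all displacements together.

An entry lies in at most $\binom r2$ pencils. So the paths of Lemma 2.1(c) connect the $k$ entries of a cluster with total length $O(r^2k)$. Take a spanning tree. ∎

**Optimal states.** A *problem* is a set of pencils together with, for each of their entries, a partition of the pencils containing it into one or two *groups*. The problem is *plain* if there is always one group. A state is *feasible* if each group agrees on its entry.

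Number the entries $B_1,B_2,\dots$ lexicographically. A group that contradicts $\eta$ on $B_i$ pays $1+4^{-i}$. An *optimum* is a feasible state of least total cost. The fractional parts sum to less than 1, so they only break ties. They make the optimum of a plain problem unique. Two costs are compared by their counts, and then by the first entry at which they differ. Note that $\chi$ is feasible, and that an exchange between feasible states is feasible.

**Lemma 2.3.** *Let a family contain $\chi$ and an optimum $\sigma$. If $\sigma$ is wrong on $k$ entries of a cluster, then at least $k/4$ of them are noisy. In a plain problem, at least $k/2$ are noisy.*

**Proof:** Exchanging $\sigma$ for $\chi$ on the cluster cannot lower the cost. Hence at least half of the groups that are wrong there belong to noisy entries. An entry has at most two groups. ∎

## 3 The Nearest Chirotope

Let $\hat\chi$ be the optimum of the plain problem on all full pencils. It is a chirotope at least Hamming distance from $\eta$.

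**Theorem 3.1.** *There is a constant $C$ such that the following holds for $p\le r^{-C}$. Any given row or column of $\hat\chi$ is entirely correct with probability $1-O(dp)$. For $k\ge1$, it has $k$ or more wrong entries with probability at most $p^{k/3}$.*

**Proof:** Call an entry *$k$-fragile* if it lies in a set of at most $k$ entries whose reversal turns $\chi$ into another chirotope. We first show that a row or column has at most $4k$ such entries.

The entries in the row of $A\cup\{a\}$ are the pairs $\{a,x\}$ of the full pencil of $A$. By Lemma 2.1, a $k$-fragile pair has $\operatorname{dist}(a,x)<2k$. For the column of a set $w$, fix $z\notin w$. The restriction of a chirotope to $w\cup\{z\}$ has a dual of rank 2, whose value on a pair is, up to a fixed sign, the value on the complementary entry [1, Section 3.5]. The column becomes the set of pairs containing $z$, and the same argument applies.

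Now consider the clusters of $\{\chi,\hat\chi\}$. Reversing any one of them in $\chi$ gives a chirotope. Two entries of a row or column share $r-1$ elements, so all its wrong entries lie in one cluster. By Lemmas 2.2 and 2.3, this cluster has size $k$ with probability at most

$$4k\cdot r^{O(k)}\cdot2^kp^{k/2}\le2^{-k}p^{k/3},\tag{2}$$

if $C$ is large enough. This proves the tail bound. It also shows that clusters of size at least 3 contribute probability at most $p$.

It remains to bound the probability that a given 2-fragile entry $B$ lies in a cluster of size at most 2. If $B$ is not noisy, the cluster must be $\{B,B'\}$ with $B'$ noisy. Reversing $B'$ alone in $\chi$ does not give a chirotope, since otherwise an exchange would improve $\hat\chi$. So some relation (1) is violated by reversing $B'=\{a,b\}$ and restored by reversing $B$. Let $x,y$ be the other two elements of this relation.

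Suppose that $B=\{x,y\}$. A fifth element of the pencil lies on the arc opposite to $x$ or to $y$. By (F), we then have a relation that is violated after both reversals, which is impossible. Hence $B'$ lies in one of the $r$ rows through $B$. It is 2-fragile, so there are at most $8r$ candidates for $B'$.

Thus $B$ lies in a cluster of size at most 2 with probability at most $(8r+1)p$. A row or column contains at most 8 candidates for $B$. ∎

The same estimates show that the cluster meeting a given row has expected size $O(dp)$, where the size is 0 if the row is correct.

## 4 Answering Orientation Tests

We now serve a caller that makes at most $T$ tests. It may choose them adaptively, but it sees only our answers. We use a parameter $K$, which will be about $\log(Tn/\delta)/\log(1/p)$.

**The algorithm.** To answer a test $B$, we grow a set $\mathcal A$ of full pencils, identified with their axes. We maintain the optimum $\sigma$ of the plain problem on $\mathcal A$, and we stop when $\mathcal A$ contains all pencils near $B$. Since the true distances are unknown, nearness is measured in $\sigma$.

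Fix an $(r-1)$-set $v_0\subset B$. A *trail* is a path of $(r-1)$-sets that starts at $v_0$ and makes at most $2K$ steps in pencils of $\mathcal A$, of total length at most $2r^2K$ in $\sigma$. A trail may have no steps.

```
Answer(B)
1.  𝒜 = ∅
2.  while some trail ends in a set that contains an axis A ∉ 𝒜 do
3.      Compute and store the optimum ρ_A of the pencil A alone,
        unless it is already stored
4.      Add A to 𝒜 and update σ
5.  Return σ(B)
```

The lists $\rho_A$ are kept between tests, and the changes made to them in line 4 are undone after each test. If an update finds no candidate, or if $|\mathcal A|$ would exceed the bound $r^{c_3K}$ of Lemma 4.4, we return an arbitrary sign. We count *operations*, each of which takes $(r\log n)^{O(1)}$ time.

**Analysis.** We isolate one property of the noise, after which the argument is deterministic.

A pencil is *visited* once it reaches line 3. A *prefix pencil* is one whose set $X$ is an initial segment of $[n]\setminus A$. A *true web* is a $\chi$-web in the set of all full pencils, or in a single prefix pencil. Let $\alpha=\min\{1/(8c_1),1/(4c_2)\}$, with the constant $c_2$ from the proof of Lemma 4.4. A true web of order $m\ge K$ is *bad* if at least $\alpha m$ of its sites are noisy entries.

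**Lemma 4.1.** *Let $p\le r^{-C}$ with $C$ large enough. With probability at least $1-Tn^3p^{\alpha K/2}$, no bad web contains an entry of a visited pencil.*

**Proof:** Whenever a pencil is visited, reveal the noise on its unrevealed entries one by one. The algorithm reads only revealed entries, and at most $Tr^{c_3K}n^2$ entries are ever revealed.

If a bad web contains a revealed entry, consider the first one. Just before it is revealed, this entry is determined by the history, while the noise on the whole web is independent of the history. The entry lies in at most $r^2n$ prefix pencils. By Lemma 2.2, the failure probability is at most

$$Tr^{c_3K}n^2\,(r^2n+1)\sum_{m\ge K}r^{O(m)}\,2^{m+1}p^{\alpha m}\le Tn^3p^{\alpha K/2}.\qquad∎$$

In Lemmas 4.2–4.5 we assume this event. By Lemma 2.2, it has the following consequence for any family that contains $\chi$ and is defined on full pencils or on one prefix pencil.

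> **(S)** If a cluster has an entry in a visited pencil, and at least $1/8$ of its entries are noisy, then its size is less than $K$.

**Lemma 4.2.** *Line 3 takes $n\,2^{O(K)}$ operations.*

**Proof:** The cheapest order of $O(K)$ signed elements can be found with $2^{O(K)}$ operations by dynamic programming over subsets. By also trying all signs, we obtain the optimum for the first $100K$ elements, or for all elements if there are fewer. We then insert the others one at a time.

Let $\sigma$ be the optimum on a prefix $X$, and let $\tau$ be the optimum on the next prefix $X\cup\{z\}$. By Lemma 2.3 and (S), the blocks of $\{\chi,\sigma\}$ have fewer than $2K$ elements. So every element of the list of $\sigma$ is within $2K$ positions of its true place. Insert $z$ into this list at its true position and with its true sign, and call the result $\sigma^+$. It is wrong on fewer than $2K$ pairs containing $z$.

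Consider a block of $\{\chi,\sigma^+,\tau\}$ with $k$ dirty pairs. One of $\sigma$ and $\tau$ is wrong on at least $(k-2K)/2$ of them. The exchange argument of Lemma 2.3 applies to $\tau$, and it applies to $\sigma$ after deleting $z$. So at least $(k-2K)/4$ of the pairs are noisy, and (S) implies $k<4K$.

On a block without $z$, exchanging $\sigma^+$ and $\tau$ changes the costs of $\sigma$ and $\tau$ by opposite amounts. Both optima are unique, so they agree on that block. Hence $\tau$ arises from $\sigma^+$ by permuting fewer than $8K$ consecutive elements, including $z$.

It remains to locate $z$. Extend the list of $\sigma$ by $x_{j+|X|}=-x_j$. In the true list, the sign against $z$ changes exactly at the gaps where $z$ or $-z$ belongs. Let $\mu(j)$ be the majority of $\eta(x_l,z)$ over $|l-j|\le K$. These $2K+1$ pairs lie in a true web of order $7K$, so fewer than $K$ of them are noisy. Thus $\mu(j)$ is the true sign at position $j$ whenever $j$ is more than $3K$ away from those gaps.

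Since $\mu(j+|X|)=-\mu(j)$, binary search finds a $j$ with $\mu(j)\ne\mu(j+1)$. One of the gaps is within $3K+1$ of $j$, and $\mu(j+10K)$ tells whether $z$ or $-z$ belongs there. We obtain $\tau$ by optimally ordering this signed element together with the elements within $15K$ positions of $j$. ∎

**Lemma 4.3.** *Line 4 takes $|\mathcal A|\,r^{O(K)}$ operations.*

**Proof:** At first, let the new pencil $A$ form its own group for each of its entries. The old optimum together with $\rho_A$ is an optimum of this problem. We then merge the two groups of the shared entries, one entry at a time.

Let $E$ be such an entry. Let $\sigma$ be our optimum before the merge, and let $\tau$ be any optimum after it. Let $D$ be the cluster of $\{\chi,\sigma,\tau\}$ containing $E$, or the empty set if there is none. One of $\sigma$ and $\tau$ is wrong on at least half of $D$. So $|D|<K$ by Lemma 2.3 and (S).

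Let $\tau'$ equal $\tau$ on $D$ and $\sigma$ elsewhere, and let $\sigma'$ equal $\sigma$ on $D$ and $\tau$ elsewhere. Then $\sigma'$ is feasible before the merge and $\tau'$ is feasible after it. Their costs have the same sum as those of $\sigma$ and $\tau$. Hence $\tau'$ is also an optimum.

It therefore suffices to try all $\sigma$-webs of order $c_1K$ through $E$, with all signs for the groups of their entries, and to keep the cheapest feasible state. Validity is checked locally by Lemma 2.1(a). If some element of a pencil is in no reversed pair, the reversals must amount to permuting the runs of affected elements. Otherwise the pencil has only $O(K)$ elements. So one merge takes $r^{O(K)}$ operations.

If $D$ is empty, the merge changes nothing and needs no work. Suppose that $D$ is not empty, and let $A'$ be any old pencil containing $E$. Then $E$ is dirty in $A$ or in $A'$. There its two elements have true distance less than $2K$, and hence distance less than $6K$ in $\rho_A$ or $\rho_{A'}$.

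All entries shared by $A$ and $A'$ contain $A\cup A'$, so in either pencil their pairs have a common element. Thus only $O(K)$ of them pass this distance test, and they can be read off the two lists. We process only these entries. ∎

**Lemma 4.4.** *The loop adds at most $r^{c_3K}$ axes, for a constant $c_3$.*

**Proof:** We show that at every stage the end of every trail lies in a true web of order $O(K)$ through $v_0$. True webs do not depend on the stage, so Lemma 2.2 then gives the bound.

For each step of the trail, mark the blocks of $\{\chi,\sigma\}$ that contain its two ends, in the pencil of that step. Treat an end that is not dirty as a block of one element. Let $k$ be the total size of the clusters containing marked blocks. The marked blocks have at most $r^2k+4K$ elements in total. We build a connected graph from three kinds of steps, with lengths measured in $\chi$.

1. In each marked block, join in true order its two extreme elements and the trail's sets in it. If the block has dirty pairs, add one step to one of them. The total length is linear in the size of the block.
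2. For each step of the trail between different blocks, join their closest extreme elements. Blocks occupy the same positions in $\chi$ and $\sigma$, so this is no longer than the step was in $\sigma$.
3. Add the webs of the clusters, given by Lemma 2.2.

This is a true web of order $c_2(K+k)$, for a constant $c_2\ge1$. It contains both ends of the trail and, by Lemma 2.3, at least $k/2$ noisy entries. If $k\ge K$, it is a bad web of order $2c_2k$ that contains entries of visited pencils. Hence $k<K$. ∎

**Lemma 4.5.** *Answer$(B)$ returns $\hat\chi(B)$.*

**Proof:** Extend the final $\sigma$ to a state $\sigma^+$ on all full pencils by using $\chi$ outside $\mathcal A$. Suppose that $\sigma(B)\ne\hat\chi(B)$, and let $D$ be the cluster of $\{\chi,\sigma^+,\hat\chi\}$ containing $B$.

The exchange argument of Lemma 2.3 applies to $\hat\chi$, and it applies to $\sigma$ after restricting to $\mathcal A$. So at least a quarter of $D$ is noisy, and $|D|<K$ by (S). The blocks of $D$ therefore have at most $r^2K$ elements in total. Every entry of $D$ is wrong in $\sigma$ or in $\hat\chi$, so it is dirty in every pencil of $\mathcal A$ that contains it.

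We claim that $\mathcal A$ contains every pencil with an entry in $D$. Call a path of $(r-1)$-sets from $v_0$ *internal* if each step joins two elements of a block of $D$, in a pencil of $\mathcal A$. An internal path with at most $2K$ steps can be shortcut so that it uses each block at most once. It is then a trail. Since the loop has stopped, all axes inside its end are in $\mathcal A$.

Suppose that an internal path with fewer than $2K$ steps ends in a subset $v$ of an entry $E\in D$. Any other $(r-1)$-subset $v'$ of $E$ is reached by one more step, in the pencil $v\cap v'\in\mathcal A$. So all axes inside $E$ are in $\mathcal A$. If another entry $E'$ is a dirty pair in the same block as $E$, a second step reaches a subset of $E'$. Every entry of $D$ is connected to $B$ by fewer than $K$ such links, so the claim follows by induction.

Now exchange $\sigma$ and $\hat\chi$ on $D$. This turns $\sigma$ into a feasible state on $\mathcal A$. By the claim, it turns $\hat\chi$ into a chirotope. The two costs change by opposite amounts, which contradicts the uniqueness of the two optima. ∎

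Together, the lemmas give our main theorem.

**Theorem 4.1.** *There is a constant $C$ such that the following holds. Let $0<\varepsilon\le1$, $0<\delta<1$ and $p\le r^{-C/\varepsilon}$. Given $\varepsilon$, $\delta$ and $T$, a deterministic algorithm answers any $t\le T$ adaptively chosen tests in total time*

$$O_\varepsilon\!\left(r^{O(1)}\,(Tn/\delta)^{\varepsilon}\,\bigl(t+n\min\{t,n^{d-1}\}\bigr)\right).$$

*With probability at least $1-\delta$, all its answers are those of $\hat\chi$.*

**Proof:** Since $p$ is only an upper bound, we may take $p=r^{-C/\varepsilon}$. Set

$$K=\left\lceil\frac{2\log(Tn^3/\delta)}{\alpha\log(1/p)}\right\rceil .$$

The event of Lemma 4.1 then fails with probability at most $\delta$. If it holds, Lemmas 4.2–4.5 show that all answers are correct.

Apart from line 3, a test takes $r^{O(K)}$ operations. Line 3 computes at most $\min\{t\,r^{O(K)},n^{d-1}\}$ lists in total. For large $C$, all factors $r^{O(K)}$ together are at most $r^{O(1)}(Tn/\delta)^{\varepsilon/2}$. The logarithmic factors are $O_\varepsilon(n^{\varepsilon/2})$. ∎

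## 5 Lower Bounds

A *repair* is a possibly randomized map from oracle tables to chirotopes, with no limit on its running time. We first show that the bound $O(dp)$ of Theorem 3.1 has the right order. In particular, no fixed error rate allows a failure probability that is small in all dimensions.

**Theorem 5.1.** *Let $d\ge2$. For every repair there are $2d+2$ points in $\mathbb R^d$ and an error rate of at most $p$ such that some fixed row or column is wrong with probability at least $\min\{dp,1\}/64$.*

**Proof:** Take $w_1,\dots,w_r$ in general position in $\mathbb R^{d-1}$, with affine dependency $(\lambda_i)$. Take generic $y_i\in\mathbb R^{d-1}$ and a small $\gamma>0$. We place two points on each of the lines

$$P_i(t)=(w_i+\gamma t\,y_i,\ t/\lambda_i).$$

An entry with one point $P_i(t_i)$ from each line has determinant $\kappa\sum_it_i+O(\gamma)$, with $\kappa\ne0$. Any other entry contains both points of $s\ge1$ lines. Subtract these points from each other, and use one resulting direction to eliminate the last coordinate. The determinant becomes the product of the $s$ parameter differences times $\gamma^{s-1}(\kappa'+O(\gamma))$. Here $\kappa'$ does not depend on the parameters, and it is nonzero because the $y_i$ are generic. So the signs of these entries depend only on the order of the points on each line.

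Let $h=\lfloor r/2\rfloor$ and $\theta=(h+\frac12)/r$. Use the parameters $-\theta$ and $1-\theta$ on every line, and call the order type $\chi_0$. The entries with one point per line correspond to vectors $j\in\{0,1\}^r$ and have parameter sum $|j|-h-\frac12$. Let $M$ consist of those with $|j|\in\{h,h+1\}$.

For $j\in M$, shift the parameters of its $r$ points by $1/(2r-1)$ each, so that their sum changes sign. All other sums change by less than $1/2$. We obtain a point set whose order type $\chi_j$ differs from $\chi_0$ exactly at $j$.

For a chirotope $\psi$, let $L_j(\psi)$ count how many of the $r$ rows and $r$ columns through $j$ differ from $\chi_j$. We claim that if $j,j'\in M$ differ in one coordinate, then

$$L_j(\psi)+L_{j'}(\psi)\ge r-1.\tag{3}$$

This is clear unless $\psi$ differs from $\chi_0$ at both entries. Write them as $j=v\cup\{a\}$ and $j'=v\cup\{b\}$. For $c\in v$ and a point $f\notin j\cup j'$, consider (1) on $\{a,b,c,f\}$ with axis $v\setminus\{c\}$. The entries $j$ and $j'$ occur in different terms, and each can be reversed alone. So the third term is the one that differs, and reversing both violates (1).

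Hence $\psi$ reverses one of the other four entries. These lie in the row of $j\setminus\{c\}$ or in the columns of $j\cup\{f\}$ and $j'\cup\{f\}$. Either the row is wrong for all $r-1$ choices of $c$, or one of the columns is wrong for all $r-1$ choices of $f$. This proves (3).

Let every entry be noisy with probability $q=\min\{p,1/r\}$. Let $\mathcal E_{jj'}$ be the event that $\eta$ differs from $\chi_0$ at $j$ and $j'$, but at none of their $r-1$ other neighbors in $M$. Each table in this event is equally likely under $\chi_j$ and $\chi_{j'}$. The event has probability $q(1-q)^r\ge q/4$.

For fixed $j$ these events are disjoint, and $j$ has at least $r/2$ neighbors. Summing (3) over all neighboring pairs gives

$$\sum_{j\in M}\mathbf E_{\chi_j}[L_j]\ge\frac{|M|r}4\cdot\frac q4\cdot(r-1).$$

So for some $j$, one of its $2r$ rows and columns is wrong with probability at least $dq/32\ge\min\{dp,1\}/64$. ∎

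One might prefer a repair whose output is the order type of an actual point set. In the worst case, such a repair is no better than a coin.

**Theorem 5.2.** *Fix an error rate $0<p\le1/2$. Suppose that a repair for $n=3m$ points in the plane always outputs a realizable order type. Then on some input, some fixed entry is wrong with probability at least $1/2-o(1)$ as $n\to\infty$.*

**Proof:** Take the points $(0,a)$, $(2,b)$ and $(1,c/2+1/4)$ for $a,b,c\in[m]$, and bend the three vertical lines slightly into parabolas. Call the order type $\chi_0$. A triple with one point from each curve is oriented according to the sign of $a+b-c-\frac12$. All other orientations depend only on the orders along the curves.

Let $M$ be the set of the $\binom m2$ triples with $a+b=c$. For $j\in M$, move its three points so that $a$ and $b$ increase by $1/5$ and $c$ decreases by $1/5$. The resulting order type $\chi_j$ differs from $\chi_0$ exactly at $j$.

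Let $Z\subseteq M$ be the set on which the output differs from $\chi_0$. There are only $2^{O(n\log n)}$ realizable order types [10], so $Z$ has at most that many values. Let $\Lambda_j$ be the likelihood ratio of $\eta$ between $\chi_j$ and $\chi_0$. Under $\chi_0$, the $\Lambda_j$ are independent, have mean 1 and lie in $[0,1/p]$. Hoeffding's inequality and a union bound over the values of $Z$ give

$$\sum_{j\in M}\mathbf{Pr}_{\chi_j}[j\in Z]=\mathbf E_{\chi_0}\sum_{j\in Z}\Lambda_j\le\mathbf E_{\chi_0}|Z|+O\!\left(p^{-1}\sqrt{|M|\,n\log n}\right).$$

If no entry is wrong with probability above $\beta$ on any of these inputs, this yields $(1-\beta)|M|\le\beta|M|+o(|M|)$. ∎

## 6 Hulls, Triangulations and Linear Programs

An algorithm that calls Answer in place of the oracle runs, with probability $1-\delta$, exactly as it would on $\hat\chi$. Theorem 3.1 therefore gives the following general statement.

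**Corollary 6.1.** *Let an algorithm make at most $T$ tests on every chirotope. Suppose that it produces the desired output on all chirotopes that agree with $\chi$ on $s$ rows and columns, which depend only on the input. Under the assumptions of Theorem 4.1, it produces this output with probability $1-O(sdp)-\delta$.*

**Linear programming.** Represent a feasible, bounded program in $d$ variables by vectors in $\mathbb R^{d+1}$. These are the homogenized constraints, the vector $h_0=(0,\dots,0,1)$ and the objective $g$. We assume general position, and all determinant signs are subject to errors.

A basis $v$ is optimal exactly if the row of $v$ shows primal feasibility and the column of $v\cup\{h_0,g\}$ shows dual feasibility. In a uniform chirotope at most one basis has both properties, and one exists if the program is primal and dual feasible [1, Chapter 10]. So Corollary 6.1 applies with $s=2$ to any algorithm for oriented matroid programs, such as the criss-cross method [15]. It finds the exact optimum with probability $1-O(dp)-\delta$.

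Suppose that $d$ known constraints bound the objective, which one further column certifies. Then every subproblem containing them has a unique optimum, and adding satisfied constraints does not change it. These subproblems form a violator space, so Clarkson's algorithm applies as well [4, 8].

**Large structures.** An arrangement or a hull may contain many nearly flat simplices, so we ask for guarantees on its parts. A *facet* of a chirotope is a $d$-set with all other elements on one side. If a uniform chirotope has a facet, it is acyclic and its facets form a simplicial $(d-1)$-sphere [1, Section 9.1].

**Corollary 6.2.** *Fix $d\ge2$ and $\varepsilon>0$, and let $p$ be below a constant depending on them. With high probability, every row of $\hat\chi$ has $O(\log n)$ wrong entries, and we can compute*

*(a) the circular orders of all full pencils of $\hat\chi$, which describe the dual arrangement, in $O(n^{d+\varepsilon})$ time,*

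*(b) the facets of $\hat\chi$ in expected $O(n^{\lfloor d/2\rfloor+1+\varepsilon})$ time.*

*Each of the $f$ true facets is a facet of $\hat\chi$ with probability $1-O(dp)$. The expected number of false facets of $\hat\chi$ is $O(d^2pf)$.*

**Proof:** The bound for all rows follows from the tail bound of Theorem 3.1. We apply Theorem 4.1 with $T$ and $1/\delta$ polynomial in $n$, and with a suitably smaller $\varepsilon$. For (a), sort each of the $O(n^{d-1})$ pencils using $O(n\log n)$ tests.

For (b), run the randomized incremental algorithm of Clarkson and Shor [5]. It uses three geometric facts:

- Each ridge lies in exactly two facets.
- A new point forms a facet with a ridge exactly if it is beyond just one of these two facets.
- A point beyond the new facet is beyond one of the two old ones.

Each fact concerns a single pencil, so it holds in every chirotope. A simplicial $(d-1)$-sphere on $m$ vertices has $O(m^{\lfloor d/2\rfloor})$ facets [14]. Hence the expected number of tests remains $O(n\log n+n^{\lfloor d/2\rfloor})$.

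A true facet survives if its row is correct. Now let $v$ be a false facet, and let $D$ be the cluster of $\{\chi,\hat\chi\}$ meeting its row. Reversing $D$ in $\chi$ gives a chirotope with facet $v$. If $D$ met the row of no true facet, the sphere of this chirotope would properly contain the true sphere, which is impossible. So $D$ meets the row of a true facet. The cluster meeting a given row has expected size $O(dp)$, and a cluster of size $k$ meets at most $rk$ rows. Summing over the true facets gives the bound. ∎

For the planar Delaunay triangulation, lift the points to a paraboloid and add the vertical direction as one more vector. The entries are then the in-circle tests and the orientation tests, and the triangles are the facets that avoid the added vector. For small constant $p$, Corollary 6.2 computes the triangles of $\hat\chi$ with high probability in expected $O(n^{2+\varepsilon})$ time. They include each Delaunay triangle with probability $1-O(p)$, and in expectation $O(pn)$ of them are false. Whether near-linear time suffices for the same guarantee remains open.
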